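# On who loses flow when all valves open in a district heating network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all consumers in a district heating network open their valves, the total flow rate increases, yet an individual consumer may receive less than before. We determine how much less. We consider networks with one constant-pressure pump and quadratic pipes and valves, either tree-structured or meshed with identical supply and return pipes. When every valve coefficient is multiplied by $\lambda>1$, we find the exact worst-case change in a consumer's flow rate as a function of its valve authority and its share of the total flow. In particular, an authority of at least $\lambda^{-2/(\lambda^2-1)}$ rules out a loss, and no smaller number does so for all shares. This threshold tends to $1/e$ as $\lambda\to1$. The no-loss criterion remains exact on trees with quadratic valves and any pipes whose friction factors do not increase with the flow rate. For quadratic networks we also characterize all pairs of consumer flow vectors that can occur before and after an opening, and show that a group holding a share $x$ of the flow keeps a share of at least $x^\lambda$.

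## I. INTRODUCTION

A cold front prompts the consumers of a district heating network to open their valves together. If the pump is already at capacity, the larger flow rates cause larger pressure losses, and buildings far from the plant may be left short [2]. An operator therefore needs to know which consumers are at risk, preferably without a calibrated model of the pipes.

Hällström, Agner and Pates [1] proved two facts about tree-structured networks with monotone components. Opening valves increases the total flow rate, and a consumer who leaves its valve unchanged loses flow. These are the assumptions behind the decentralized controllers of [3]. Related sign results for general network flows go back to [4].

In the cold-front experiment of [1], however, every valve is opened, and the two facts then say nothing about any individual. This paper asks about that remaining case: *what happens to a consumer who does open its valve?*

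For a single consumer the answer is classical. Suppose that its valve takes up a fraction $a$ of the pump pressure, called the *valve authority*. With quadratic components, multiplying the valve coefficient by $\lambda$ multiplies the flow rate by
$$N(a)=\left(1-a+a/\lambda^2\right)^{-1/2}>1. \tag{1}$$
This is the installed valve characteristic [5], and a common sizing rule asks for an authority of at least $0.5$ at full opening [6]. Formula (1) ignores the other consumers, whose actions can turn the gain into a loss. We are not aware of an earlier sharp bound on this interaction.

We give the exact worst-case counterpart of (1) for quadratic single-pump networks of any size and topology, where meshed networks have identical supply and return pipes. The bound uses only the consumer's authority and its share of the total flow. Whenever it predicts no loss, it also holds on trees with subquadratic pipes. For quadratic networks we further extend the two properties of [1] to a necessary and sufficient list of conditions on the consumer flow rates before and after an opening.

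Section II sets up the model. Section III states and proves the results, Section IV evaluates them numerically, and Section V concludes.

## II. MATHEMATICAL MODELING OF VALVE OPENINGS

### A. Graph representation

A network is a finite connected graph with a root vertex $0$, where the pump is located. As in [1, Remark 1], the root has exactly one incident edge. There is a finite set $\mathcal C$ of at least two consumers, each attached to a non-root vertex. Several consumers may share a vertex.

We write $p_i$ for the differential pressure between supply and return at vertex $i$, and $p_l$ for that at the vertex of consumer $l$. The flow rate from $i$ to a neighbor $j$ is $q_{ij}=-q_{ji}$. The flow rate through consumer $l$ is $q_l$, and $Q=\sum_{l\in\mathcal C}q_l$.

Each edge stands for a supply pipe and a return pipe carrying the same flow rate. On trees this is automatic [1]. On meshed networks with quadratic pipes it holds when the two pipes of each pair have the same resistance [7, Theorem 6], which we assume.

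### B. Hydraulic components

Taking the pump pressure as the unit, an equilibrium satisfies $p_0=1$ and
$$p_i-p_j=f_{ij}(q_{ij}),\qquad p_l=u_l^{-2}q_l|q_l|,\qquad \sum_{i\sim j}q_{ij}=\sum_{l\text{ at }j}q_l \tag{2}$$
for all edges, all consumers and all vertices $j\ne0$, respectively. Here $u_l>0$ is the flow coefficient of valve $l$, so no particular valve curve is assumed. Heat exchangers are counted with the pipes. The functions $f_{ij}=f_{ji}$ are odd, continuous and strictly increasing. We study two classes.

- A *quadratic network* has any topology, and $f_{ij}(q)=K_{ij}q|q|$ with $K_{ij}>0$. This is the Darcy–Weisbach model with constant friction factors.
- A *subquadratic tree* is a tree in which every non-root leaf carries a consumer and each $f_{ij}(q)/q^2$ is nonincreasing for $q>0$. It may mix laminar, Blasius, Hazen–Williams and quadratic pipes.

A *line* is a quadratic network whose graph is a path, with the root at one end and a consumer at the other. Lines belong to both classes. In both classes the equilibrium exists and is unique, since its flow rates minimize a strictly convex coercive function; see [8].

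### C. Network properties

An *opening* replaces each $u_l$ by $\lambda_lu_l$, where all $\lambda_l\ge1$ and some $\lambda_l>1$. It has *size at most* $\lambda$ if all $\lambda_l\le\lambda$, and it is *uniform* if all $\lambda_l=\lambda$. The pump pressure stays fixed. A bar marks quantities after the opening.

**Lemma 1.** *In both classes, $0<\bar p_j<p_j<1$ for all $j\neq0$.*

*Proof.* Suppose that the minimal pressure is nonpositive and attained at $j$. Then all $q_{ij}\ge0$, while the consumption at $j$ is nonpositive. By (2), all neighbors of $j$ also attain the minimum. This propagates to the root, a contradiction. So all pressures are positive, before and after the opening.

Next, suppose that $\max_{j\ne0}(\bar p_j-p_j)\ge0$, attained at $j$. Then $\bar q_{ij}\le q_{ij}$ for all neighbors $i$, while $\bar q_l\ge\lambda_lq_l\ge q_l$ for all consumers at $j$. By (2) these are equalities. So the neighbors attain the maximum, and $\lambda_l=1$ at $j$. The graph without its root is connected, so all $\lambda_l=1$, a contradiction.

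Finally, suppose that $\max_{j\neq0}p_j\ge1$, attained at $j$. Then all $q_{ij}\le0$, so $j$ has no consumer and its neighbors attain the maximum. Propagating this shows that there are no consumers, a contradiction. ∎

Put $y_i=\sqrt{\bar p_i/p_i}$. Then $y_0=1$, we have $0<y_i<1$ elsewhere, and
$$\bar q_l=\lambda_l\,y_l\,q_l. \tag{3}$$
The *authority* of consumer $k$ is $a=p_k$, and its *share* is $x=q_k/Q$. Both refer to the operating point before the opening, and both lie in $(0,1)$.

### D. Illustrative example

Take a line with two consumers, and rescale the pump pressure to $340$. The edge from the pump to consumer 2 has $K=16$, and the edge from there to consumer 1 has $K=35$. With $u_1^{-2}=49$ and $u_2^{-2}=28/3$, the equilibrium is
$$(q_1,q_2)=(1,3),\qquad (p_1,p_2)=(49,84).$$
After both valve coefficients are doubled, it is
$$(\bar q_1,\bar q_2)=(0.8,\,3.6),\qquad(\bar p_1,\bar p_2)=(7.84,\,30.24).$$
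The total flow rate rises by 10%, while consumer 1 loses 20%.

## III. MAIN RESULTS

Fix $\lambda>1$. For $T,L>0$, let $\gamma(T,L)$ be the unique positive solution of
$$\Big(1+\frac{2\gamma}{T}\Big)\Big(1+\frac{\gamma}{L}\Big)^2=\lambda^2, \tag{4}$$
and put $\gamma(0,L)=0$. With $N$ as in (1), define
$$R^*(a,x,\lambda)=\min_{a\le b\le1}\;N(b)\,\exp\!\Big(-\gamma\big(\ln\tfrac ba,\ \ln\tfrac1x\big)\Big). \tag{5}$$
The first factor is the single-consumer gain, and the second is a penalty for interaction.

**Theorem 1.** *Let consumer $k$ have authority $a$ and share $x$, and consider an opening of size at most $\lambda$.*

*(i) In every quadratic network,*
$$\frac{\bar q_k}{q_k}\ \ge\ \frac{\lambda_k}{\lambda}\,R^*(a,x,\lambda). \tag{6}$$

*(ii) If $R^*(a,x,\lambda)\ge1$, then (6) also holds in every subquadratic tree.*

*(iii) For all $a,x\in(0,1)$, the infimum of $\bar q_k/q_k$ under the uniform opening, over lines in which $k$ has authority $a$ and share $x$, equals $R^*(a,x,\lambda)$.*

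Thus, in either class, $a$ and $x$ guarantee that a uniform opening causes no loss if and only if $R^*\ge1$. The criterion is explicit in two limits.

**Corollary 1.** *(i) We have $R^*\ge\lambda a^{(\lambda^2-1)/2}$, with equality in the limit $x\to0$. Hence, in an opening of size at most $\lambda$, every consumer of a quadratic network satisfies $\bar p_k\ge p_k^{\lambda^2}$. In both classes, a consumer with $\lambda_k=\lambda$ cannot lose flow if*
$$a\ \ge\ \lambda^{-2/(\lambda^2-1)}, \tag{7}$$
*and no smaller threshold works for all shares.*

*(ii) Let $m\in(0,1)$ solve $m^2/(1-m)=\ln(1/x)$, and put*
$$a^*(x)=m^2e^{-m}.$$
*If $a>a^*(x)$, then $R^*>1$ for all $\lambda$ sufficiently close to $1$. If $a<a^*(x)$, then $R^*<1$ for all $\lambda$ sufficiently close to $1$. The threshold $a^*(x)$ increases to $1/e$ as $x\downarrow0$.*

The next theorem describes all consumers at once.

**Theorem 2.** *Let $q,\bar q\in\mathbb R^{\mathcal C}$ be positive, and let $\lambda_l\ge1$, not all equal to $1$. Let $t_1<\dots<t_n$ be the distinct values of $y_l=\bar q_l/(\lambda_lq_l)$, put $t_{n+1}=1$, and define*
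$$X_j=\sum_{l:\,y_l\le t_j}q_l,\qquad \bar X_j=\sum_{l:\,y_l\le t_j}\bar q_l.$$
*The following are equivalent.*

*(a) In some quadratic network, $q$ and $\bar q$ are the consumer flow rates before and after the opening $(\lambda_l)$.*

*(b) The same holds in some line.*

*(c) $t_n<1$, and $\bar X_j>t_{j+1}X_j$ for $j=1,\dots,n$.*

*Remark 1.* The inequality for $j=n$ is the increase in total flow rate from [1]. The condition $t_n<1$ implies the loss at unchanged valves. The inequalities for $j<n$ are further restrictions, and by the theorem there are no others.

**Corollary 2.** *Consider an opening of size at most $\lambda$ in a quadratic network. A group of consumers with a share $x$ of the total flow rate before the opening has a share of at least $x^\lambda$ afterwards. Moreover,*
$$\sum_{l\in\mathcal C}\max\{q_l-\bar q_l,0\}\ \le\ (\lambda-1)\lambda^{-\lambda/(\lambda-1)}\,Q. \tag{8}$$
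*Neither bound can be improved, even for uniform openings of lines.*

We prove Theorem 2 first, since it supplies the extremal networks for Theorem 1.

### A. Proof of Theorem 2

Clearly (b) implies (a). Assume (a). Lemma 1 and (3) give $t_n<1$. Put $t=t_{j+1}$ and let $U$ be the set of vertices with $y_i<t$. It does not contain the root, and its consumers are those with $y_l\le t_j$. On every edge from $i\notin U$ to $i'\in U$,
$$\bar p_i-\bar p_{i'}>t^2(p_i-p_{i'}).$$
Hence $\bar q_{ii'}>t\,q_{ii'}$, whatever the directions of the two flows. There is at least one such edge, and summing over them gives $\bar X_j>tX_j$. This proves (c).

Assume (c), and put $s_j=\bar X_j/X_j$, so that $s_j>t_{j+1}>t_j$. Take the path $1,\dots,n+1$, with $n+1$ serving as the root. Attach consumer $l$ to the vertex $j$ for which $y_l=t_j$. Define $p_{n+1}=1$ and
$$p_j=p_{j+1}\,\frac{s_j^2-t_{j+1}^2}{s_j^2-t_j^2}\in(0,p_{j+1}). \tag{9}$$
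Give the edge between $j+1$ and $j$ the coefficient $K_j=(p_{j+1}-p_j)/X_j^2$, and give each consumer at $j$ the coefficient $u_l=q_l/\sqrt{p_j}$. Then $q$ is the equilibrium before the opening.

Put $\bar p_j=t_j^2p_j$. By (9),
$$\bar p_{j+1}-\bar p_j=s_j^2(p_{j+1}-p_j)=K_j\bar X_j^2.$$
Also $\lambda_lu_l\sqrt{\bar p_j}=\bar q_l$ for each consumer at $j$. So $\bar q$ is the equilibrium afterwards, which proves (b). ∎

### B. Proof of Theorem 1

We first extract two constants from the minimization in (5). Let $b$ be a minimizer and abbreviate
$$T=\ln\tfrac ba,\quad L=\ln\tfrac1x,\quad \gamma=\gamma(T,L),\quad N=N(b),\quad R=R^*=Ne^{-\gamma}.$$

**Lemma 2.** *We have $a<b<1$. The number $\rho=\sqrt{1+2\gamma/T}=\lambda L/(L+\gamma)$ satisfies $1<N<\rho<\lambda$. There are $c,\kappa>0$ with $c\gamma=\kappa T+L$ such that the increasing function $\mu(r)=c-2\kappa/(r^2-1)$, $r>1$, satisfies $\mu(N)=0$ and*
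$$\mu(r)\le\frac r{\lambda-r}\quad\text{for }1<r<\lambda,\quad\text{with equality at }r=\rho. \tag{10}$$

*Proof.* For positive arguments, the function $\gamma(\cdot,\cdot)$ is smooth and homogeneous of degree one, with positive partial derivatives $\gamma_T,\gamma_L$. Euler's identity $\gamma=T\gamma_T+L\gamma_L$ and (4) give
$$\gamma_T<\gamma/T<(\lambda^2-1)/2. \tag{11}$$
As $T\to0$ we therefore have $\gamma\to0$, and then $\gamma/T\to(\lambda^2-1)/2$ by (4).

The logarithm of the expression minimized in (5) has derivative $(N(b)^2-1)/2-\gamma_T$ with respect to $\ln b$. This is positive at $b=1$ by (11). At $b=a$ the right derivative is $(N(a)^2-\lambda^2)/2<0$. So the minimizer is interior, and $\gamma_T=(N^2-1)/2$ there. Now (11) gives $N<\rho<\lambda$.

Set $c=1/\gamma_L$ and $\kappa=\gamma_T/\gamma_L$. Then $c\gamma=\kappa T+L$ and $\mu(N)=0$. Differentiate (4) implicitly, and insert $T=2\gamma/(\rho^2-1)$ and $L=\gamma\rho/(\lambda-\rho)$. This gives
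$$\kappa=\frac{L(L+\gamma)}{T(T+2\gamma)}=\frac{\lambda(\rho^2-1)^2}{4\rho(\lambda-\rho)^2}.$$
Hence the convex function $2\kappa/(r^2-1)+r/(\lambda-r)$ on $(1,\lambda)$ is stationary at $\rho$. Its value there is $(\kappa T+L)/\gamma=c$, which proves (10). ∎

For $0<\bar p\le p$, $y=\sqrt{\bar p/p}$ and $s\ge y$, define
$$\Psi(p,\bar p,s)=s^{-c}\Big(p-\frac{\bar p}{s^2}\Big)^{\kappa}=p^\kappa y^{-c}E(s/y),\qquad E(r)=r^{-c}(1-r^{-2})^\kappa.$$
Differentiation gives, for $r>1$,
$$rE'=-\mu E,\qquad r^2E''=(\mu^2+\mu-r\mu')E. \tag{12}$$
So $E$ increases on $[1,N]$ and decreases afterwards. Let $M=E(N)$ be its maximum. The two sides of (10) are tangent at $\rho$, so $\mu(\rho)=\rho/(\lambda-\rho)$ and $\mu'(\rho)=\lambda/(\lambda-\rho)^2$. Therefore
$$E''(\rho)=0. \tag{13}$$
The identities $1-N^{-2}=b(1-\lambda^{-2})$ and $c\gamma=\kappa T+L$ give $R^{-c}a^\kappa(1-\lambda^{-2})^\kappa=M/x$. Consequently,
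$$p\ge a\ \text{ and }\ y<R/\lambda\quad\Longrightarrow\quad\Psi(p,\bar p,R)>M/x. \tag{14}$$
By (3), parts (i) and (ii) both amount to showing $y_k\ge R/\lambda$.

**Part (i).** We construct a flux which is linear in the two flow rates, and so is conserved at junctions, and which cannot increase along a pipe. The method follows the Picone and Díaz–Saá inequalities, which compare two positive solutions through a test function built from both; see [9] for graphs. The test function here is fitted to (5).

For $0<y\le1$ put
$$s(y)=\min\{N,\max\{R,\rho y\}\},\qquad r=s(y)/y.$$
Then $r\ge\min\{N/y,\rho\}\ge N$, so $\mu(r)\ge0$. For real $q,\bar q$, define
$$J=\Psi\,q+\Psi_s\cdot(\bar q-sq)=\Psi\cdot\Big[q+\mu(r)\Big(q-\frac{\bar q}s\Big)\Big],\qquad s=s(y), \tag{15}$$
where $\Psi_s=\partial\Psi/\partial s$. Write $J_i(q,\bar q)$ for its value at the pressures $(p_i,\bar p_i)$.

*Step 1: on every edge, $J_i(q_{ij},\bar q_{ij})\ge J_j(q_{ij},\bar q_{ij})$.* Write $q=q_{ij}$ and $\bar q=\bar q_{ij}$, which may have any signs. Interpolate the pressures from $j$ to $i$ by
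$$p(\xi)=p_j+\xi q|q|,\qquad\bar p(\xi)=\bar p_j+\xi\bar q|\bar q|,\qquad0\le\xi\le K_{ij}.$$
Then $0<\bar p\le p$ throughout, and $J$ is continuous in $\xi$. Since $y^2$ is a ratio of affine functions, $y$ is monotone. So the interval splits into at most three pieces, on each of which either $s$ is constant or $s=\rho y$.

The partial derivative of $J$ with respect to $s$ is $\Psi_{ss}\cdot(\bar q-sq)$. By (13), it vanishes when $s=\rho y$. On every piece we may therefore differentiate as if $s$ were constant.

Put $z=\bar q/s$ and $h=p-\bar p/s^2>0$. Then $\bar p/(s^2h)=1/(r^2-1)$ and
$$J=s^{-c}\Big[h^\kappa q+(q-z)\Big(ch^\kappa-2\kappa h^{\kappa-1}\frac{\bar p}{s^2}\Big)\Big].$$
With $s$ fixed, $h'=q|q|-z|z|$ and $(\bar p/s^2)'=z|z|$. Hence
$$\frac{dJ}{d\xi}=\kappa s^{-c}h^{\kappa-1}\Big[\big(|q|^3-3qz|z|+2|z|^3\big)+\Big(\mu(r)+\frac2{r^2-1}\Big)(q-z)\big(q|q|-z|z|\big)\Big].$$
The first term in the brackets is nonnegative by the inequality of arithmetic and geometric means. The second is nonnegative because $q\mapsto q|q|$ is increasing. This proves Step 1.

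*Step 2: summation.* Sum Step 1 over all edges. Each $J_i$ is linear, so conservation of flow gives
$$J_0(Q,\bar Q)\ge\sum_{l\in\mathcal C}J_l(q_l,\bar q_l). \tag{16}$$
At the root $s=r=N$, so the left side equals $MQ$. At a consumer, (3) and (15) give
$$J_l(q_l,\bar q_l)=\Psi q_l\Big[1-\mu(r)\frac{\lambda_l-r}{r}\Big]\ge\Psi q_l\Big[1-\mu(r)\frac{\lambda-r}r\Big].$$
The last bracket is nonnegative for $r<\lambda$ by (10), and it is at least $1$ for $r\ge\lambda$.

Suppose that $y_k<R/\lambda$. At $k$ we then have $s=R$ and $r>\lambda$. By (14), $J_k(q_k,\bar q_k)>Mq_k/x=MQ$. This contradicts (16) and proves (i).

**Part (ii).** Now let $R\ge1$. Orient the tree away from the root. All flow rates are positive, and pressures decrease downstream. Call $\bar q/q$ the *ratio* of an edge or consumer. The ratio of an edge is a weighted mean of the ratios of the edges and consumers that it feeds directly.

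*Step 1: every consumer at $i$ and every edge leaving $i$ has ratio at most $\max\{1,\lambda y_i\}$.* For consumers this follows from (3). Consider an edge with ratio $\sigma>1$. As in the path argument of [1], we can continue it downstream to a consumer $l$ so that all ratios on the way, including that of $l$, are at least $\sigma$. Then $y_l\ge\sigma/\lambda$, and no pressure loss along the path has decreased. Thus
$$\bar p_i\ge(p_i-p_l)+y_l^2p_l\ge y_l^2p_i,$$
which gives $\sigma\le\lambda y_l\le\lambda y_i$.

*Step 2: a monotone quantity.* Suppose that $y_k<R/\lambda$. Let $j$ be the first vertex on the path from the root to $k$ with $y_j<R/\lambda$. Then $j\ne0$, and every earlier vertex $i$ has $\lambda y_i\ge R\ge1$.

For an edge $e$ of the path from $0$ to $j$, put $\sigma_e=\max\{1,\bar q_e/q_e\}$. For an endpoint $i$ of $e$, put
$$H_i(e)=q_e\max_{s\ge\sigma_e}\Psi(p_i,\bar p_i,s)=q_e\,p_i^\kappa y_i^{-c}\,\hat E(\sigma_e/y_i),$$
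where $\hat E(r)=E(\max\{r,N\})$. The function $\hat E$ is nonincreasing. By (10) and (12), $\hat E(r)/(\lambda-r)$ is nondecreasing on $[1,\lambda)$. We show that $H$ cannot decrease towards the root.

On an edge $e=(i,i')$, monotonicity and subquadratic growth of $f_e$ give $\bar p_i-\bar p_{i'}\le s^2(p_i-p_{i'})$ for every $s\ge\sigma_e$. Therefore $H_i(e)\ge H_{i'}(e)$.

At an interior vertex $i$ of the path, let $e'$ be the incoming edge and $e$ the outgoing one. We have $q_{e'}\ge q_e$. Step 1 and $\lambda y_i\ge1$ give
$$\lambda y_iq_{e'}-\bar q_{e'}\ge\lambda y_iq_e-\bar q_e\ge0,\qquad(\lambda y_i-1)q_{e'}\ge(\lambda y_i-1)q_e\ge0.$$
Put $r=\sigma_e/y_i$ and $r'=\sigma_{e'}/y_i$. Taking termwise minima of the two chains gives
$$q_{e'}(\lambda-r')\ge q_e(\lambda-r)\ge0. \tag{17}$$
If $r'\le r$, then $H_i(e')\ge H_i(e)$ because $\hat E$ is nonincreasing. If $r'>r$, then (17) forces $r'<\lambda$. The same conclusion then follows from (17) and the monotonicity of $\hat E(r)/(\lambda-r)$.

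*Step 3: the ends of the path.* At the root, $H\le MQ$. Let $e$ be the edge entering $j$. Step 1 and the weighted-mean property give $\sigma_e\le\max\{1,\lambda y_j\}\le R$. Also $q_e\ge xQ$ and $p_j\ge a$. By (14), $H_j(e)>MQ$. This contradicts Step 2 and proves (ii).

**Part (iii).** By (i), it suffices to construct lines that approach the bound. Take $n$ consumers, put $\varepsilon=1/(n-1)$, and prescribe the cumulative flow rates of consumers $1,\dots,j$ as
$$X_j=e^{-L\varepsilon(n-j)},\qquad\bar X_j=s_jX_j,\qquad s_j=Ne^{-\gamma\varepsilon(n-j)}.$$
Consumer 1 has share $x$ and ratio $s_1=R$. For the uniform opening, the numbers $t_j=\bar q_j/(\lambda q_j)$ are $t_1=s_1/\lambda$ and $t_j=s_j/\rho_n$ for $j\ge2$, where
$$\rho_n=\lambda\,\frac{1-e^{-L\varepsilon}}{1-e^{-(L+\gamma)\varepsilon}}\longrightarrow\rho.$$
For large $n$ we have $\max\{N,e^{\gamma\varepsilon}\}<\rho_n<\lambda$. Then $t_1<\dots<t_n<1$ and $s_j>t_{j+1}$ for all $j$, so Theorem 2 provides a line. By (9), the authority of consumer 1 in that line is
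$$\frac{1-N^{-2}}{1-\lambda^{-2}}\left(\frac{\rho_n^2-e^{2\gamma\varepsilon}}{\rho_n^2-1}\right)^{n-1}\longrightarrow b\,e^{-2\gamma/(\rho^2-1)}=be^{-T}=a.$$

To obtain authority exactly $a$, run this construction for some $a'\in(a,1)$, with $n$ so large that the authority exceeds $a$. Then increase the coefficient $K$ of the edge at the pump. By homogeneity, the shares before and after the opening do not change. The rest of the line acts as a quadratic resistance, with coefficient $C$ before the opening and $\bar C<C$ afterwards.

The authority is proportional to $1/(K+C)$, so it can be lowered to $a$. Meanwhile $\bar Q/Q=\sqrt{(K+C)/(K+\bar C)}$ decreases. The ratio of consumer 1 is therefore at most $R^*(a',x,\lambda)$. Since $R^*$ is continuous, letting $a'\downarrow a$ completes the proof. ∎

### C. Proofs of the corollaries

*Proof of Corollary 1.* (i) The inequalities $\ln(1+v)\le v$ and $1-b\le-\ln b$ give
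$$N(b)=\lambda\big(1+(\lambda^2-1)(1-b)\big)^{-1/2}\ge\lambda b^{(\lambda^2-1)/2}.$$
By (11), $e^{-\gamma}\ge(a/b)^{(\lambda^2-1)/2}$. Multiplying proves the lower bound. For the limit take $b=1$, and note from (4) that $\gamma(T,L)\to(\lambda^2-1)T/2$ as $L\to\infty$. The other statements follow from (3) and Theorem 1, since (7) is equivalent to $\lambda a^{(\lambda^2-1)/2}\ge1$.

(ii) Put $\lambda=e^\varepsilon$, $L=\ln(1/x)$ and $T=\ln(b/a)$. By (4), both $\gamma/T$ and $\gamma/L$ are $O(\varepsilon)$, uniformly in $b$. Expanding (4) and (1) gives, uniformly in $b$,
$$\gamma=\varepsilon\frac{TL}{T+L}+O(\varepsilon^2),\qquad\ln N(b)=\varepsilon b+O(\varepsilon^2).$$
Hence $\ln R^*=\varepsilon D+O(\varepsilon^2)$, where
$$D=\min_{a\le b\le1}\Big(b-\frac{TL}{T+L}\Big).$$
The expression in parentheses is positive if $b\ge L$. If $b<L$, it has the sign of $a-\omega(b)$, where $\omega(b)=be^{-bL/(L-b)}$.

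On $(0,L)$, the derivative $(\ln\omega)'=1/b-L^2/(L-b)^2$ is decreasing and vanishes at $b=m^2$. So $\max\omega=m^2e^{-m}=a^*(x)$. If $a>a^*(x)$, then $D>0$. If $a<a^*(x)$, the choice $b=m^2\in(a,1)$ shows that $D<0$. Finally, $m\uparrow1$ as $x\downarrow0$, and $m^2e^{-m}$ increases on $(0,1)$. ∎

*Proof of Corollary 2.* Let $S$ be a nonempty group. Number the consumers outside $S$ as $1,2,\dots$ in order of nondecreasing $y_l$. Let $W_j$ and $\bar W_j$ be the total flow rates of $S\cup\{1,\dots,j\}$ before and after the opening, and put $t=y_{j+1}$.

This set contains all consumers with $y_l<t$. If there are any, their combined ratio is at least $t$ by Theorem 2. Its other members have $\bar q_l\ge tq_l$ by (3). So $\bar W_j\ge tW_j$, whereas $\bar q_{j+1}\le\lambda tq_{j+1}$. Bernoulli's inequality gives
$$\frac{\bar W_{j+1}}{\bar W_j}\le1+\lambda\frac{q_{j+1}}{W_j}\le\Big(\frac{W_{j+1}}{W_j}\Big)^\lambda.$$
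Multiplying over $j\ge0$ shows that the new share of $S$ is at least $x^\lambda$.

Now let $S$ be the set of consumers who lose flow. Since $\bar Q>Q$, their combined loss is at most $(x-x^\lambda)Q$. Maximizing over $x$ gives (8).

For sharpness, fix $x$ and let $a\to0$ with $b=\sqrt a$ in (5). Then $N(b)\to1$ and $\gamma\to(\lambda-1)L$, so $\limsup R^*\le x^{\lambda-1}$. By Theorem 1(iii), for every $\delta>0$ there is a line with $q_k/Q=x$ and $\bar q_k/\bar Q<\bar q_k/Q<x^\lambda+\delta$. So both bounds are sharp. ∎

## IV. NUMERICAL EXAMPLES

### A. Two-consumer network

In Section II-D, $(t_1,t_2)=(0.4,0.6)$. The inequalities of Theorem 2 read $0.8>0.6$ and $4.4>4$.

Consider instead the outcome $\bar q=(0.5,3.6)$ for the same $q$ and the same opening. It is consistent with both properties of [1], since the total increases and no valve is left unchanged. But Theorem 2 would require $0.5>0.6$, so no quadratic network produces it.

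### B. Large networks

The table gives the critical authority for small uniform openings, from Corollary 1(ii).

| Share $x$ | $1/2$ | $1/10$ | $1/22$ | $1/100$ | $\to0$ |
|---|---|---|---|---|---|
| $a^*(x)$ | 0.177 | 0.267 | 0.286 | 0.307 | 0.368 |

The share $1/22$ is that of an average consumer in the larger example of [1].

For finite openings, the threshold (7) equals $1/2$ at $\lambda=\sqrt2$. An operating authority of $0.5$ therefore protects a consumer of arbitrary share against uniform openings up to the factor $\sqrt2$, and no further. At $\lambda=2$ the threshold is $2^{-2/3}\approx0.63$. By (8), the losing consumers of a quadratic network then together lose at most a quarter of the original total flow rate.

## V. CONCLUSION

We determined the worst outcome of a uniform valve opening for a consumer with given authority and share in a quadratic single-pump network. Lines already approach this outcome, and meshes with identical supply and return pipes cannot do worse. The resulting no-loss criterion is also exact on subquadratic trees. For quadratic networks, we also characterized all possible changes in the consumer flow rates under an opening.

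### A. Future Work

The bound (6) is shown to be sharp only for $\lambda_k=\lambda$. The exact worst case for a consumer who opens less than the others remains open, as does the worst loss on subquadratic trees when $R^*<1$. The proofs do not cover meshes with mixed friction laws or with unequal supply and return pipes.
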